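# The Oracles Needed for Learning How to Separate

Claude

*Autonomous unpublished manuscript*

**Abstract**

Jain and Stephan studied machines that find, in the limit, a program separating two sets taken from a class of disjoint sets. They showed that such a machine cannot always be made set-driven, and cannot always be made conservative. We determine exactly which oracles remove these obstacles, where the machine may use the oracle but its hypotheses may not.

(1) An oracle gives a set-driven learner for every identifiable class of recursively enumerable sets iff it has PA degree. For classes of recursive sets, it does so iff it is high or has PA degree.

(2) An oracle gives a conservative learner for every identifiable class of recursively enumerable sets iff it computes the halting problem. For classes of recursive sets, it does so iff it computes a sequence of sets that includes all recursive sets, together with r.e. indices for all members of the sequence.

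The last condition is strictly stronger than highness and strictly weaker than $K'\le_T A\oplus K$. We also classify every combination of the five constraints of Jain and Stephan. The classes witnessing our lower bounds depend on the oracle. For the two lower bounds on recursively enumerable sets in (1) and (2), we prove that this dependence is unavoidable.

## 1 Introduction

Suppose that a learner is shown more and more elements of two disjoint sets and has to settle on a program that tells them apart. Jain and Stephan [8] introduced this variant of Gold's model [7] under the name *sep-identification*. They compared five constraints on the learner. Their two principal constructions give identifiable classes of recursive sets, one without a set-driven learner and one without a conservative learner [8, Theorems 15 and 16].

Both obstacles are computational. A learner with access to the halting problem can always output the least program consistent with its data. This learner is set-driven and conservative, and it succeeds on every pair of disjoint recursively enumerable (r.e.) sets. So one can ask how far the two theorems can be strengthened: against which oracles do they remain true?

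An example shows what may be needed. Let $\psi$ be a $\{0,1\}$-valued partial-recursive function. A learner can conjecture $\psi$ and wait for a datum to be contradicted by a computation of $\psi$. A set-driven learner cannot wait, since the data seen so far may be all there is. If it has locked on $\psi$ and receives a new datum, it must keep its hypothesis when the datum agrees with $\psi$ and drop it when the datum disagrees. Its reactions then form a total extension of $\psi$. We show that the ability to compute such extensions is exactly what set-driven learning of r.e. sets requires.

Learning with oracles has been studied extensively for total functions [1,4,10]. Adleman and Blum [1] showed that exactly the high oracles permit learning all recursive functions. Gao, Jain and Stephan [6] related a form of conservative language learning to the halting problem. Closest to our arguments is the work of Jockusch [9] on listing the recursive sets relative to an oracle $A$:

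- They are contained in a uniformly $A$-recursive family iff $A$ is high or has PA degree.
- They form such a family iff $A$ is high.
- Programs for their characteristic functions can be listed relative to $A$ iff $K'\le_T A\oplus K$.

For classes of recursive sets, these three conditions turn out to govern set-driven learning, learning of total separators and Popperian learning, respectively. Conservative learning leads to a fourth condition, strictly between the last two, which to our knowledge has not been considered before.

The main contributions are the results on set-driven and conservative learning and the analysis of this fourth condition. The entries of Theorem 6 for the other three constraints adapt arguments from [1,4,8,9,10] and are included to complete the classification.

**Notation.** We write $\varphi_e$ for the $e$th partial-recursive function, $W_e$ for its domain, and $W_{e,s}$ for the finite part of $W_e$ enumerated in $s$ steps. An oracle computation of $s$ steps queries only numbers below $s$. Sets are identified with their characteristic functions, and partial functions with their graphs. The halting problem is $K$ and the jump of $A$ is $A'$. The set $\mathrm{Inf}=\{y: W_y\text{ is infinite}\}$ is Turing equivalent to $K'$, and its complement is r.e. in $K$.

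An oracle $A$ is *high* if $K'\le_T A'$; we do not require $A\le_T K$. From now on, $\psi(u)=\varphi_u(u)$ if this value is $0$ or $1$, and $\psi(u)$ is undefined otherwise. An oracle has *PA degree* if it computes a total $\{0,1\}$-valued extension of $\psi$. It then computes such an extension for every $\{0,1\}$-valued partial-recursive function. We use the following classical facts; see [3, Chapter 2].

- A high oracle computes a function dominating all total recursive functions (Martin).
- Some $P$ of PA degree satisfies $P'\equiv_T K$ (Jockusch and Soare).
- An r.e. set of PA degree computes $K$ (a case of Arslanov's criterion).
- For every $B$ there is a 1-generic $A$ with $B\le_T A\oplus K$ (Friedberg). No 1-generic set has PA degree.

The next two definitions restate the model of [8]. A pair $(L,L')$ of disjoint sets is identified with the partial function that is $0$ on $L$ and $1$ on $L'$. Functions to be learned, and finite functions serving as data, are always $\{0,1\}$-valued.

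**Definition 1** (a) A *sample* $p$ is a pair of finite sequences over $\mathbb N\cup\{\#\}$, of a common length $|p|$, with no number occurring in both. The finite function $\mathrm{content}(p)$ is $0$ on the numbers in the first sequence and $1$ on those in the second. We write $p\sqsubseteq q$ if $q$ extends $p$.

(b) A *doubletext* for $f$ is a pair of infinite sequences whose content, defined in the same way, is $f$.

**Definition 2** (a) A *machine* is a total function from samples to $\mathbb N\cup\{?\}$. It *identifies* $f$ if on every doubletext for $f$ it converges to some $e$ such that $\varphi_e$ is $\{0,1\}$-valued and extends $f$.

(b) A *class* is a collection of pairwise disjoint r.e. sets. A *sep-identifier* for the class is a machine that identifies every pair of distinct members. The class is *identifiable* if it has a recursive sep-identifier.

Call $p$ *locking* for $M$ on $f$ if $\mathrm{content}(p)\subseteq f$ and $M(q)=M(p)$ for all $q\sqsupseteq p$ with $\mathrm{content}(q)\subseteq f$. If $M$ identifies $f$, a locking sample exists [2], and every locking sample $p$ satisfies $f\subseteq\varphi_{M(p)}$. This holds for machines of any complexity.

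**Remark 3** Let $B$ be r.e. in $A$, and let $g\le_T A\oplus B$ be total. Run the reduction with true answers about $A$, verified positive answers about $B$, and unverified negative answers about $B$. This gives an $A$-r.e. set of *guesses* $(x,w,E)$, where $x$ is the input, $w$ the output and $E$ the finite set of queries answered negatively. Then $g(x)=w$ iff there is a guess $(x,w,E)$ with $E\cap B=\emptyset$.

## 2 The Criteria and Their Oracles

**Definition 4** [8] A machine $M$ is

(a) *Popperian* if every number it outputs is an index of a total function;

(b) *conservative* if $M(q)\in\{e,?\}$ whenever $p\sqsubseteq q$, $M(p)=e\in\mathbb N$ and $\mathrm{content}(q)\subseteq\varphi_e$;

(c) *set-driven* if $M(p)$ depends only on $D=\mathrm{content}(p)$, in which case we also write $M(D)$;

(d) *confident* if it converges on every doubletext;

(e) *recsep*, for the functions it is required to identify, if its final hypotheses on them are total.

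**Definition 5** An *$A$-list* is a total function $h\le_T A$ such that $\{\langle i,x\rangle:x\in W_{h(i)}\}\le_T A$. The oracle $A$ is *enumerably high* if there is an $A$-list $h$ such that every recursive set is among the sets $W_{h(i)}$.

Let $J$ be a nonempty set of criteria from Definition 4. We say that $A$ *secures* $J$ for a kind of classes if every identifiable class of that kind has an $A$-recursive sep-identifier satisfying all criteria in $J$.

**Theorem 6** *The oracles $A$ that secure $J$ are exactly the following.*

| $J$ | classes of recursive sets | classes of r.e. sets |
|---|---|---|
| set-driven | high or of PA degree | of PA degree |
| recsep | high | none |
| conservative, alone or with set-driven | enumerably high | $K\le_T A$ |
| every other $J$ without confidence | $K'\le_T A\oplus K$ | none |
| every $J$ with confidence | none | none |

*In the column for recursive sets, each condition is strictly stronger than the one above it.*

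*Moreover, suppose $J$ is a single criterion that $A$ does not secure for classes of recursive sets. Then the counterexample can be chosen to have one recursive sep-identifier satisfying all of the criteria (b)–(e) outside $J$.*

For recursive $A$, the last assertion contains Theorems 15 and 16 of [8]. The proof is completed at the end of Section 5.

We first dispose of the requirement that the sets in a class be disjoint. As in [8], each opposing machine receives its own region of $\mathbb N$.

A *task* is a sequence $\mathcal F=(\mathcal F_y)_{y\in\mathbb N}$ of sets of nonempty $\{0,1\}$-valued partial-recursive functions. A *solver* is a sequence of machines $M_y$ such that $M_y$ identifies every member of $\mathcal F_y$. The solver is $A$-recursive if $(y,p)\mapsto M_y(p)$ is, and it satisfies a criterion if every $M_y$ does.

**Proposition 7** *Let $I,J$ be sets of criteria, where $J$ does not contain both (a) and (b). Suppose a task has a recursive solver satisfying $I$ but no $A$-recursive solver satisfying $J$. Then some class has a recursive sep-identifier satisfying $I$ but no $A$-recursive sep-identifier satisfying $J$. If all functions in the task have recursive domains, the class consists of recursive sets.*

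**Proof.** For a partial function $f$, define its copy in column $n$ by
$$f^{[n]}(\langle n,0\rangle)=0,\qquad f^{[n]}(\langle n,1\rangle)=1,\qquad f^{[n]}(\langle n,u+2\rangle)=f(u).$$
Call the numbers $\langle n,0\rangle$ and $\langle n,1\rangle$ *tags*. For a sample $p$, obtain $p^{[n]}$ by renaming each $u$ to $\langle n,u+2\rangle$ and putting the two tags in front of the respective sequences.

**Construction of the class.** Let $N^0,N^1,\dots$ be all the $A$-recursive machines. For $n=\langle x,y\rangle$, define $\tilde N^x_y(p)$ as follows. If $p$ has empty content or $N^x(p^{[n]})=?$, output $?$. If $N^x(p^{[n]})=e$, output a program, depending only on $n$ and $e$, for $u\mapsto\varphi_e(\langle n,u+2\rangle)$. When $J$ contains conservativeness, this program first checks that $\varphi_e$ is correct on the two tags, and diverges if it is not.

The machines $\tilde N^x_y$ inherit from $N^x$ each of the criteria (a)–(d) that belongs to $J$. For (b), note that if the new program fits a sample $q$ with nonempty content, then $\varphi_e$ fits $q^{[n]}$. If $N^x$ identifies $f^{[n]}$ and $f$ is nonempty, then $\tilde N^x_y$ identifies $f$, and total final hypotheses remain total.

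Now consider any $x$ such that $N^x$ satisfies the criteria among (a)–(d) that belong to $J$. By assumption, there are $y$ and $f\in\mathcal F_y$ such that $N^x$ fails on $f^{[\langle x,y\rangle]}$. Here a non-total final hypothesis counts as failure if $J$ contains (e). Choose one such copy, and put its preimages of $0$ and of $1$ into the class. Different $x$ use different columns, so the sets are pairwise disjoint. No $N^x$ is a sep-identifier for this class satisfying $J$.

**Construction of the sep-identifier.** Output $?$ unless each of the two input sequences contains exactly one tag, say $\langle n,b\rangle$ and $\langle n',b'\rangle$. If $n\ne n'$, output an index for the characteristic function of column $n'$.

If $n=n'=\langle x,y\rangle$, decode the input by replacing each $\langle n,u+2\rangle$ with $u$ and all other entries with $\#$. Exchange the two sequences if $b=1$. Apply the given solver $M_y$ to the result, and copy its answer if that is $?$. If its answer is $e$, output a program that is $0$ outside column $n$ and equals $\varphi_e^{[n]}$ on column $n$, with the values $0$ and $1$ exchanged there if $b=1$.

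This machine is a sep-identifier for the class. Along any doubletext, all its numerical outputs use the same two tags. It therefore inherits each criterion in $I$. ∎

The following functions come from the method of Jockusch [9]; compare [8, Proposition 14]. A set $X$ *splits* a partial function $\eta$ if $X(u)=\eta(u)$ for all but finitely many $u\in\mathrm{domain}(\eta)$.

**Proposition 8** *There are uniformly partial-recursive $\{0,1\}$-valued functions $\psi_y$ with infinite domains such that:*

(A) *If $y\in\mathrm{Inf}$, then $\psi_y$ is total.*

(B) *If $y\notin\mathrm{Inf}$, then every set splitting $\psi_y$ has PA degree. Such a set is not recursive, and if it is r.e., it computes $K$.*

**Proof.** To compute $\psi_y(u)$, wait until $\psi(u)$ halts or $W_y$ has more than $u$ elements. Output $\psi(u)$ or $0$, according to which happens first. This gives (A). If $W_y$ is finite, then $\psi_y$ and $\psi$ coincide on all $u\ge\mathrm{card}(W_y)$, which gives (B). ∎

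**Remark 9** Let $h$ be an $A$-list such that the $\varphi_{h(i)}$ include all total recursive $\{0,1\}$-valued functions. We may truncate all values to at most $1$. The *enumeration machine* for $h$ outputs $h(i)$ for the least $i$ with $\mathrm{content}(p)\subseteq\varphi_{h(i)}$. It is $A$-recursive, set-driven and conservative. It identifies every function extended by some $\varphi_{h(i)}$.

**Proposition 10** *For classes of recursive sets:*

(a) *A high oracle secures set-drivenness, and it also secures recsep.*

(b) *If $K'\le_T A\oplus K$, then $A$ secures the four criteria other than confidence simultaneously.*

**Proof.** Every pair of disjoint recursive sets has a total recursive $\{0,1\}$-valued extension.

(a) Let $d\le_T A$ dominate all total recursive functions. Given a sample $p$, say that $\langle e,c\rangle$ *passes at* $x$ if $\varphi_e(x)$ halts within $\max(c,d(x))$ steps, with a value in $\{0,1\}$ that does not contradict $\mathrm{content}(p)$.

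The set-driven machine takes the least pair that passes on the domain of $\mathrm{content}(p)$, and outputs an index for $\min(\varphi_e,1)$. The recsep machine additionally requires passing at all $x\le|p|$. Both searches terminate, since each total $\{0,1\}$-valued extension of the data passes everywhere for a suitable $c$. Along a doubletext, a pair that fails once fails forever. So both machines converge on the least pair that never fails, and this pair has the required properties.

(b) Apply Remark 3 to the characteristic function of $\{e:\varphi_e\text{ is total}\}$, with $B=K$. For each guess $(e,1,E)$, form the following program. On input $x$, wait until $\varphi_e(x)$ halts or a member of $E$ appears in $K$, and output $\varphi_e(x)$ or $0$ accordingly. All these programs are total, and they compute all total recursive functions. Now use Remark 9. ∎

**Proposition 11** *For classes of recursive sets:*

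(a) *If $A$ secures recsep, then $A$ is high.*

(b) *If $A$ secures the Popperian criterion, or recsep together with set-drivenness, or recsep together with conservativeness, then $K'\le_T A\oplus K$.*

(c) *No oracle secures confidence.*

*For the three single criteria treated here, the counterexamples satisfy the last assertion of Theorem 6.*

**Proof.** By Proposition 7, it suffices to give suitable tasks. Let $\mathcal F_y=\{\psi_y\}$ for $y\in\mathrm{Inf}$, and $\mathcal F_y=\emptyset$ otherwise. Let $\mathcal G_y$ consist of $\mathcal F_y$ and all nonempty finite subfunctions of $\psi_y$. The solver that always outputs an index for $\psi_y$ solves both tasks. It is confident, conservative and set-driven, and it is recsep for $\mathcal F$.

(a) Let $N$ be an $A$-recursive recsep solver for $\mathcal G$. If $y\in\mathrm{Inf}$, then $N_y$ has a locking sample on $\psi_y$. Conversely, such a sample $p$ is locking on every finite $D$ with $\mathrm{content}(p)\subseteq D\subseteq\psi_y$. Hence $N_y(p)$ is an index of a total extension of $\psi_y$, and $y\in\mathrm{Inf}$ by (B). The existence of a locking sample is a $\Sigma_2^A$ property of $y$. So $\mathrm{Inf}$ and its complement are both r.e. in $A'$, and $A$ is high.

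(b) Let $N$ be an $A$-recursive Popperian solver for $\mathcal F$, or an $A$-recursive recsep solver for $\mathcal G$ that is set-driven or conservative. Let $S$ be the $A$-r.e. set of all numbers $e=N_y(p)$ for which
$$\emptyset\ne\mathrm{content}(p)\subseteq\psi_y\cap\varphi_e .$$
Every $e\in S$ is an index of a total function. This is immediate in the Popperian case. In the other cases, $N_y$ must converge to $e$ when $p$ is followed by pauses only.

For each $y\in\mathrm{Inf}$, the set $S$ contains an index for $\psi_y$. By (B), therefore, $y\in\mathrm{Inf}$ iff some $e\in S$ has no convergent disagreement with $\psi_y$. So $\mathrm{Inf}$ is r.e. in $A\oplus K$, and hence recursive in it.

(c) This is the argument of [8, Proposition 12]. Let every component of the task consist of all nonempty finite functions. Outputting a canonical index for the characteristic function of $\mathrm{content}(p)^{-1}(1)$ solves the task and satisfies every criterion except confidence.

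Any solver must distinguish the two extensions of $\mathrm{content}(p)$ at a fresh argument. So every sample has an extension on which the output changes. Iterating this gives a doubletext on which the solver diverges. ∎

## 3 Oracles for Set-Driven Separation

The upper bound starts from the familiar search for a least locking sample [2,5]. The additional point is that a single question to a PA oracle makes this search safe on finite inputs.

**Theorem 12** *Let $A$ have PA degree and let $M$ be a recursive machine. Then some $A$-recursive set-driven machine identifies every function that $M$ identifies.*

**Proof.** We may assume that all hypotheses of $M$ are $\{0,1\}$-valued. Fix an effective numbering of the samples.

Let $M(p)\in\mathbb N$, and let $D\supseteq\mathrm{content}(p)$ be finite. A *refutation* of $p$ in $D$ is a sample $q\sqsupseteq p$ with $\mathrm{content}(q)\subseteq D$ and $M(q)\ne M(p)$. Search in parallel for a refutation and for a verification of $D\subseteq\varphi_{M(p)}$, and put
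$$\theta(p,D)=\begin{cases}1&\text{if the verification is found first;}\\ 0&\text{if a refutation is found first;}\\ \uparrow&\text{if neither is found.}\end{cases}$$
Let $\Theta\le_T A$ be a total $\{0,1\}$-valued extension of $\theta$.

**Construction of $N(D)$.** Consider only the first $\mathrm{card}(D)$ samples. Among them, find the least $p$ such that $M(p)\in\mathbb N$, $\mathrm{content}(p)\subseteq D$, and none of them refutes $p$ in $D$. If this $p$ exists and $\Theta(p,D)=1$, output $M(p)$. Otherwise output a canonical index for $D$.

**Finite functions.** Let $M$ identify a finite $f$. Then $N$ converges to $N(f)$, and the canonical index would be correct. Suppose instead that $N(f)=M(p)$ with $\Theta(p,f)=1$. If $\theta(p,f)$ is defined, then $f\subseteq\varphi_{M(p)}$. If it is undefined, then $p$ has no refutation in $f$. So $p$ is locking on $f$, and again $f\subseteq\varphi_{M(p)}$.

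**Infinite functions.** Let $M$ identify an infinite $f$, and let $p$ be the least locking sample. Along any doubletext for $f$, the smaller candidates are eventually refuted, and from some point on $p$ is selected. For every finite $D$ between $\mathrm{content}(p)$ and $f$, there is no refutation and $D\subseteq\varphi_{M(p)}$. Hence $\Theta(p,D)=1$, and $N$ converges to $M(p)$. ∎

**Theorem 13** *Suppose $A$ does not have PA degree. Then some class has a recursive, confident and conservative sep-identifier but no $A$-recursive set-driven one. If $A$ is also not high, the class can be taken to consist of recursive sets, and the recursive sep-identifier can be taken to be recsep as well.*

**Proof.** Call a function *$y$-flipped* if it has the form
$$D\cup\{(u,1-\psi_y(u))\},$$
where $u\in\mathrm{domain}(\psi_y)$, $D\subseteq\psi_y$, and all arguments of $D$ are below $u$. Let $\mathcal F^+_y$ consist of $\psi_y$ and the $y$-flipped functions. Obtain $\mathcal F_y$ by omitting $\psi_y$ when $y\notin\mathrm{Inf}$. All functions in $\mathcal F$ have recursive domains.

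**Construction of $M_y$.** On input $p$, look for the shortest $q\sqsubseteq p$ for which a disagreement between $\mathrm{content}(q)$ and $\psi_y$ shows up within $|q|$ steps. If there is none, output an index for $\psi_y$. Otherwise let $u$ be the least argument of such a disagreement for $q$. Output a canonical index for the characteristic function of
$$\{x\le u:\mathrm{content}(p)(x)=1\}.$$

This solves $\mathcal F^+$ and is recsep for $\mathcal F$. Once $u$ is found it stays fixed, and the displayed set changes only finitely often. So $M_y$ is confident. Every abandoned hypothesis contradicts the data, so $M_y$ is conservative.

**The lower bound.** Let $N$ be an $A$-recursive set-driven solver for $\mathcal F$. Call a finite $D\subseteq\psi_y$ *$y$-stable* if $N_y(D)$ is a number $e$ such that

- $N_y(E)=e$ for every finite $E$ with $D\subseteq E\subseteq\psi_y$, and
- $\varphi_e$ and $\psi_y$ agree wherever both are defined.

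The existence of a $y$-stable function is a $\Sigma_2^A$ property of $y$. If $N_y$ identifies $\psi_y$, the content of a locking sample is $y$-stable.

Suppose $D$ is $y$-stable, with $N_y(D)=e$. Let $X$ be the set of all $u$ above the domain of $D$ for which
$$N_y(D\cup\{(u,1)\})=e.$$
Consider any $u$ above the domain of $D$. If $\psi_y(u)=1$, then $u\in X$ by stability. If $\psi_y(u)=0$, then $D\cup\{(u,1)\}$ is $y$-flipped, so the output of $N_y$ on it is a program with value $1$ at $u$. That program is not $e$, and so $u\notin X$.

Thus $X\le_T A$ splits $\psi_y$. Since $A$ does not have PA degree, (B) gives $y\in\mathrm{Inf}$.

It follows that $N_y$ identifies $\psi_y$ for no $y\notin\mathrm{Inf}$. So $\mathcal F^+$ has no $A$-recursive set-driven solver. It also follows that $\mathrm{Inf}$ is exactly the set of $y$ having a $y$-stable function. So if $\mathcal F$ has such a solver, then $\mathrm{Inf}$ is $\Sigma_2^A$ and $A$ is high. Proposition 7 gives both assertions. ∎

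## 4 Enumerably High Oracles

For an $A$-list $h$, let $B_h=\{\langle i,n\rangle:n\in(W_{h(i)})'\}$ be the join of the jumps of its members. This set is r.e. in $A$.

**Theorem 14** *The following are equivalent.*

(a) *$A$ is enumerably high.*

(b) *There is an $A$-list $h$ such that, for each $y\in\mathrm{Inf}$, some $W_{h(i)}$ splits $\psi_y$.*

(c) *There is an $A$-list $h$ with $\mathrm{Inf}=\{y:(\exists i)\,[W_{h(\langle y,i\rangle)}=\mathbb N]\}$.*

(d) *There is an $A$-list $h$ such that every total recursive function is among the $\varphi_{h(i)}$.*

(e) *There is an $A$-list $h$ with $K'\le_T A\oplus B_h$.*

**Proof.** (a)⇒(b) follows from (A).

(b)⇒(c). If $K\le_T A$, use the sets $\{n:\mathrm{card}(W_y)>n\}$. So assume $K\not\le_T A$. By (B), no $W_{h(i)}$ then splits a function $\psi_y$ with $y\notin\mathrm{Inf}$.

Let $V_{y,i,c}$ be the set of all $s$ such that, for each $u$ with $c\le u\le s$ for which $\psi_y(u)$ halts within $s$ steps,
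$$\psi_y(u)=1\Rightarrow u\in W_{h(i)}\qquad\text{and}\qquad\psi_y(u)=0\Rightarrow u\notin W_{h(i),s}.$$
An r.e. index for this set can be computed from $y$, $h(i)$ and $c$, and the sets are uniformly $A$-recursive. Furthermore, $W_{h(i)}$ splits $\psi_y$ iff $V_{y,i,c}=\mathbb N$ for some $c$. This gives (c).

(c)⇒(d). From $e$, compute $y$ such that $\varphi_e$ is total iff $y\in\mathrm{Inf}$. For each $i$, put $V=W_{h(\langle y,i\rangle)}$. Let $\eta_{e,i}(x)=\varphi_e(x)$ if this computation takes exactly $s$ steps, for some $s$ with $\{0,\dots,s\}\subseteq V$. Otherwise $\eta_{e,i}(x)$ is undefined.

The oracle $A$ computes an index for $\eta_{e,i}$. It decides whether $\eta_{e,i}(x)$ is defined by searching for the least $s$ such that $s\notin V$ or $\varphi_e(x)$ halts in $s$ steps. The search ends, because $V=\mathbb N$ implies that $\varphi_e$ is total. If $\varphi_e$ is total, then $\eta_{e,i}=\varphi_e$ for some $i$.

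(d)⇒(a). Use the sets $\varphi_{h(i)}^{-1}(1)$.

(c)⇒(e). The jump of a set decides, uniformly, whether the set is $\mathbb N$. So $\mathrm{Inf}$ is r.e. in $A\oplus B_h$. The same holds for its complement, since $K\le_T B_h$.

(e)⇒(c). Let $V_{\langle i,n\rangle}$ be the set of all $s$ such that, for some $t\ge s$, the $n$th oracle machine on input $n$ with oracle $W_{h(i),t}$ does not halt within $s$ steps. An r.e. index for this set is computable from $h(i)$ and $n$. To decide whether $s$ belongs to it, $A$ finds $t_0\ge s$ such that $W_{h(i),t_0}$ is correct below $s$, and checks all $t$ between $s$ and $t_0$.

If $n\notin(W_{h(i)})'$, then $t_0$ witnesses that $s\in V_{\langle i,n\rangle}$, for every $s$. If $n\in(W_{h(i)})'$, then all sufficiently large $s$ lie outside $V_{\langle i,n\rangle}$. So $V_k=\mathbb N$ iff $k\notin B_h$.

Apply Remark 3 to $\mathrm{Inf}\le_T A\oplus B_h$. For each guess $(y,1,E)$, list the set $\bigcap_{k\in E}V_k$ under $y$, and fill unused places with $\emptyset$. This gives (c). ∎

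By (e), every enumerably high oracle is high. Conversely, constant lists show that $A$ is enumerably high whenever there is an r.e. set $B$ with
$$B\le_T A\quad\text{and}\quad K'\le_T A\oplus B'.\tag{C}$$
This covers all $A$ with $K'\le_T A\oplus K$ and all $A$ computing a high r.e. set. In particular, highness and enumerable highness coincide for r.e. oracles. They already differ below $K$.

**Theorem 15** *There is a high oracle $A\le_T K$ of PA degree that is not enumerably high.*

**Proof.** Let $P$ have PA degree with $P'\equiv_T K$. Let $C_s$ be a $K$-recursive enumeration of $K'$, and let $H=\{\langle e,x\rangle:x\in W_e\}$. We build $G=\bigcup_s\sigma_s$, coding $K'$ as in Shoenfield's jump inversion, and put $A=P\oplus G$. Start with the empty string $\sigma_0$.

**Stage $s$.** Call a binary string $\tau\supseteq\sigma_s$ *$(j,s)$-admissible* if $\tau(\langle i,n\rangle)=C_s(i)$ whenever $i<j$ and $|\sigma_s|\le\langle i,n\rangle<|\tau|$.

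Look for the least $j\le s$ that has not yet acted and for which some $(j,s)$-admissible $\tau$ satisfies $W_j^{P\oplus\tau}\cap H\ne\emptyset$. If there is one, $j$ *acts* and we take the first such $\tau$ found. Otherwise take $\tau=\sigma_s$. Obtain $\sigma_{s+1}$ by appending $C_s(i)$ to $\tau$, where $|\tau|=\langle i,n\rangle$.

**Verification.** The questions asked are decidable in $P'$, so $A\le_T K$. Each $j$ acts at most once, so $\lim_nG(\langle i,n\rangle)=K'(i)$ for all $i$. Hence $A$ is high. It has PA degree because it computes $P$.

Let $h$ be an $A$-list, and choose $j$ with
$$W_j^A=\{\langle h(i),x\rangle:x\notin W_{h(i)}\}.$$
This set is disjoint from $H$, so $j$ never acts. Choose $s\ge j$ such that $C_s$ is correct below $j$ and no number below $j$ acts at or after stage $s$. Let $Y$ be the union of the sets $W_j^{P\oplus\tau}$ over all $(j,s)$-admissible $\tau$.

The set $Y$ is r.e. in $P$. It is disjoint from $H$, since $j$ did not act at stage $s$. It contains $W_j^A$, since all initial segments of $G$ extending $\sigma_s$ are $(j,s)$-admissible.

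So, given the number $h(i)$, the oracle $P$ decides $W_{h(i)}$ by enumerating $H$ and $Y$. It follows that $B_h\le_T A\oplus P'\le_T K$. Thus (e) of Theorem 14 fails. ∎

The next result shows that the list in (e) cannot be replaced by a single set, as in (C).

**Proposition 16** *There is an enumerably high $A$ with $K'\not\le_T A\oplus K$ that computes no nonrecursive r.e. set.*

**Proof.** Let $R_e$ be the set of all $x$ such that $\varphi_e(0),\dots,\varphi_e(x)$ are defined and $\varphi_e(x)=1$. The $R_e$ are exactly the recursive sets. A *supply* is an injective recursive function $r$ with $W_{r(e)}=R_e$ for all $e$. We construct a function $h$, and let $A$ code the array
$$A(i,0)=h(i),\qquad A(i,x+1)=W_{h(i)}(x).$$

A *condition* fixes finitely many initial values of $h$, all indices of recursive sets, and requires the later values to lie in the range of a supply $r$. It may be extended by fixing further values from this range, or by passing to a supply whose range is contained in that of $r$. A *block* is the restriction to a square $\{0,\dots,l\}^2$ of an array obeying the condition. We interleave steps of three kinds.

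1. Given $e$, fix the next value of $h$ to be $r(e)$. These steps make $A$ enumerably high.

2. Given a functional $\Phi$, suppose some block $\tau$ gives a convergent value $\Phi^{\tau\oplus K}(n)\ne K'(n)$. Then fix the rows of $\tau$. Otherwise, since the blocks form a $K$-r.e. set and $K'\not\le_T K$, there is an $n$ at which no block gives convergence. In both cases $\Phi^{A\oplus K}\ne K'$.

3. Given $\Phi$ and a nonrecursive r.e. set $B$, ensure $\Phi^A\ne B$ by the following form of Sacks's preservation strategy.

By the recursion theorem, we may define functions $\varphi_{v(e,j)}$ in stages while knowing the injective recursive function $v$. The function $\varphi_{v(e,j)}$ copies $\varphi_e$ until the pair $(e,j)$ is *frozen*, and receives no new values afterwards.

Call a finite square array *plausible at stage $s$* if it agrees with the fixed rows, and each of its other rows consists of some $r(v(e,j))$ followed by the stage-$s$ approximation to $R_{v(e,j)}$. For $n=0,1,\dots$ in turn, wait for a stage $s$ and an array $\tau_n$, plausible at $s$, such that $\Phi^{\tau_n}(x)=B_s(x)$ for all $x<n$. The search and the computations at stage $s$ are bounded by $s$. When $\tau_n$ is found, freeze the pairs used in it, so that $\tau_n$ is a block. This procedure is effective, because the fixed rows are recursive.

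If $\Phi^{\tau_n}(x)\ne B(x)$ for some $n$ and some $x<n$, fix the rows of $\tau_n$. Otherwise some wait never ends, since $B$ is not recursive. Say it is the wait for $\tau_n$. Only finitely many pairs are then frozen. Choose $j$ such that no pair $(e,j)$ is frozen, and pass to the supply $e\mapsto r(v(e,j))$. Every block of the new condition is plausible at all large stages. Hence $\Phi^A$ cannot agree with $B$ on all $x<n$. ∎

## 5 Oracles for Conservative Separation

When a conservative learner replaces a hypothesis, it certifies that the hypothesis does not fit the data. We use such certificates to decide r.e. sets. The markers in the construction, which bound the size of a finite input and are made visible by a large element, are adapted from [8, Theorem 16].

**Theorem 17** (a) *If $K\not\le_T A$, then some class has a recursive, confident and set-driven sep-identifier but no $A$-recursive conservative one.*

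(b) *If $A$ is not enumerably high, the class can be taken to consist of recursive sets, and the recursive sep-identifier can be taken to be recsep as well.*

**Proof.** The tasks are indexed by pairs $\langle y,v\rangle$. Define
$$g_y(2u)=1,\qquad g_y(2u+1)=\psi_y(u).$$
The *markers* are the elements of $Z_v=\{2u:\psi_v(u)=0\}$. Let $Z_{v,s}$ be a uniformly recursive enumeration of these sets. Let $f_{y,v}$ be the restriction of $g_y$ to the odd numbers and the numbers $2u$ with $\psi_v(u)=1$. Its domain is infinite and contains no marker.

For a nonempty finite function $D$, we use the following terms, all relative to $\langle y,v\rangle$.

- A marker $z\in\mathrm{domain}(D)$ is *exposed* if $z\in Z_{v,\max(\mathrm{domain}(D))}$.
- $D$ is *marked* if it has an exposed marker, and $\mathrm{card}(D)\le z$ for every exposed marker $z$.
- $D$ is *plain* if $D\subseteq g_y$ and its domain contains no marker.

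Let $\mathcal F^+_{\langle y,v\rangle}$ consist of the marked functions, the plain functions and $f_{y,v}$. Let $\mathcal F_{\langle y,v\rangle}$ consist of the marked functions, the plain functions if $y\in\mathrm{Inf}$, and $f_{y,v}$ if both $y$ and $v$ are in $\mathrm{Inf}$. All functions in $\mathcal F$ have recursive domains.

**Construction of $M_{\langle y,v\rangle}(D)$.** If no marker is exposed in $D$, output an index for $g_y$. If $D$ is marked, output a canonical index for the characteristic function of $D^{-1}(1)$. Otherwise output $?$.

This is a recursive set-driven solver for $\mathcal F^+$, and it is recsep for $\mathcal F$. It is also confident. It converges on doubletexts with finite content, and it is constant on doubletexts without markers. On any other doubletext, some marker $z$ becomes exposed and stays exposed, and the output is $?$ as soon as there are also more than $z$ data.

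**Rejections.** Let $(N_{\langle y,v\rangle})$ be an $A$-recursive conservative solver for $\mathcal F$. We write $N$ for $N_{\langle y,v\rangle}$; all constructions below are uniform in $y$ and $v$.

Call $p$ *good* if $N(p)$ is a number $e$ and $\mathrm{content}(p)\subseteq f_{y,v}\cap\varphi_e$. For such $p$ and a finite $D\supseteq\mathrm{content}(p)$, say that $N$ *rejects* $(p,D)$ if some $q\sqsupseteq p$ with content $D$ has $N(q)\notin\{e,?\}$. Goodness and rejection are r.e. in $A$. Conservativeness and successful identification give, respectively, the two parts of the following statement.

(D) If $N$ rejects $(p,D)$, then $D\not\subseteq\varphi_e$. If $N$ identifies $D$ and $D\not\subseteq\varphi_e$, then $N$ rejects $(p,D)$.

**Sets of the first kind.** Let $p$ be good, with $N(p)=e$. Suppose there is a finite function $D=E\cup\{(z,b)\}$ such that

- $\mathrm{content}(p)\subseteq E\subseteq f_{y,v}$ and $D\subseteq\varphi_e$, and
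- $z$ is an exposed marker of $D$ and $\mathrm{card}(D)<z$.

These conditions are r.e. in $A$. We then call $X=\{u:\varphi_e(2u+1)=1\}$ a set of the first kind.

The oracle $A$ decides $X$ uniformly in $y,v,p,D$. If $2u+1\in\mathrm{domain}(D)$, the answer can be read from $D$. Otherwise $D_u=D\cup\{(2u+1,1)\}$ is marked, because $z$ is its only marker, $z$ remains exposed, and $\mathrm{card}(D_u)\le z$. By (D), $u\notin X$ iff $N$ rejects $(p,D_u)$. So both $X$ and its complement can be enumerated relative to $A$.

**Sets of the second kind.** Let $p$ be good, with $N(p)=e$. For each $u$, search in parallel for the events $\varphi_e(2u)=1$ and $\psi_v(u)=0$. Let $X$ be the r.e. set of those $u$ for which the former is found first. We call $X$ a set of the second kind.

Provided that $N$ identifies all plain functions, $A$ decides $X$ uniformly in $y,v,p$. Given $u$, put $D_u=\mathrm{content}(p)\cup\{(2u,1)\}$ and wait for one of three events:
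$$\varphi_e(2u)=1,\qquad\psi_v(u)=0,\qquad N\text{ rejects }(p,D_u).$$
If the second never occurs, then $D_u$ is plain, and by (D) the first or the third occurs. After the first or second event, the parallel search for $u$ is known to terminate and can be run to its end. After the third event, (D) shows that $u\notin X$.

**The dichotomy.** We claim the following.

(E) If $N$ identifies $f_{y,v}$, then a set of the first kind for $\langle y,v\rangle$ splits $\psi_y$, or a set of the second kind for $\langle y,v\rangle$ splits $\psi_v$.

Take a good $p$ such that $\varphi_e$, for $e=N(p)$, is a $\{0,1\}$-valued extension of $f_{y,v}$.

*Case 1: $W_e$ contains infinitely many markers.* Choose a marker $z\in W_e$ with $z>\mathrm{card}(\mathrm{content}(p))+2$. Choose $w\in\mathrm{domain}(f_{y,v})$ so large that $z\in Z_{v,w}$. Then
$$D=\mathrm{content}(p)\cup\{(w,f_{y,v}(w)),\,(z,\varphi_e(z))\}$$
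shows that $\{u:\varphi_e(2u+1)=1\}$ is of the first kind. This set splits $\psi_y$.

*Case 2: $W_e$ contains only finitely many markers.* The set of the second kind obtained from $p$ contains every $u$ with $\psi_v(u)=1$, and only finitely many $u$ with $\psi_v(u)=0$. So it splits $\psi_v$. This proves (E).

**Verification of (a).** Suppose the solver also solves $\mathcal F^+$. Apply (E) with $y=v\notin\mathrm{Inf}$. In either case, $A$ computes an r.e. set splitting $\psi_y$. So $K\le_T A$ by (B). Proposition 7 now gives (a).

**Verification of (b).** Suppose first that, for every $y\in\mathrm{Inf}$, some set of the first kind splits $\psi_y$. The sets of the first kind, over all parameters, form an $A$-list. This list satisfies Theorem 14(b).

Otherwise, fix $y\in\mathrm{Inf}$ such that no set of the first kind splits $\psi_y$. For this $y$ and every $v$, the machine $N_{\langle y,v\rangle}$ identifies all plain functions. So the sets of the second kind for this $y$, over all $v$, form an $A$-list. For each $v\in\mathrm{Inf}$, the machine identifies $f_{y,v}$, and by (E) a member of the list splits $\psi_v$. Again Theorem 14(b) holds.

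So $A$ is enumerably high whenever $\mathcal F$ has an $A$-recursive conservative solver. Proposition 7 gives (b). ∎

**Proof of Theorem 6.** The first row follows from Proposition 10(a) and Theorems 12 and 13.

In the third row, necessity is Theorem 17 and sufficiency follows from Remark 9. For recursive sets, use the list from Theorem 14(d). For r.e. sets, note that the identity is an $A$-list when $K\le_T A$.

The remaining entries for recursive sets follow from Propositions 10 and 11. Indeed, every $J$ in the fourth row contains one of the three combinations in Proposition 11(b). The remaining entries for r.e. sets follow from Proposition 11(c) and from the class $\{\psi^{-1}(0),\psi^{-1}(1)\}$, which is identifiable but has no total recursive separator.

The implications between the conditions were noted after Theorem 14. Their strictness is witnessed, in order, by a low set of PA degree, the oracle of Theorem 15, $K$ and $K'$. The final assertion is contained in Proposition 11 and Theorems 13 and 17. ∎

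## 6 Dependence of the Counterexamples on the Oracle

The tasks used above are fixed, but Proposition 7 chooses the class according to the oracle. One might hope for a single class whose set-driven sep-identifiers all have PA degree, or whose conservative sep-identifiers all compute $K$. Pairwise disjointness rules this out.

**Theorem 18** *Every class $\mathcal C$ of pairwise disjoint r.e. sets has*

(a) *a set-driven sep-identifier recursive in an oracle that is not of PA degree, and*

(b) *a conservative sep-identifier recursive in an oracle that is not of PA degree.*

**Proof.** Let $a(m)$ be an index of the member of $\mathcal C$ containing $m$, or of $\emptyset$ if there is none. Let $c(m)=\max(W_{a(m)})$ if this set is finite and nonempty, and $c(m)=0$ otherwise. Let $\mathrm{sep}(i,i')$ be the program that maps $x$ to $0$ or $1$ according to whether $x$ appears first in $W_i$ or in $W_{i'}$.

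(a) We build $A\subseteq\mathbb N^2$, not of PA degree, such that each column $A_m=\{n:(m,n)\in A\}$ is finite, contains $c(m)$, and has a maximum of the form $\langle a(m),t\rangle$.

**The sep-identifier.** On input $D$, let $H=D^{-1}(0)$ and $H'=D^{-1}(1)$. If one of these sets is empty, output an index for a constant function extending $D$. Otherwise put $m=\min(H)$ and $m'=\min(H')$. If $\max(H)\in A_m$ and $\max(H')\in A_{m'}$, output an index for $D$.

In the remaining case, take the largest $\langle i,t\rangle\in A_m$ and $\langle i',t'\rangle\in A_{m'}$ not exceeding $\max(H\cup H')$, and output $\mathrm{sep}(i,i')$. Output $?$ if one of them does not exist.

If one target set is empty, the constant function is correct. If both are finite and nonempty, the final output is an index for the full data. Otherwise $\max(H)$ or $\max(H')$ eventually leaves its finite column for good, and the output converges to $\mathrm{sep}(a(m),a(m'))$.

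**Construction of $A$.** A condition is a triple $(\sigma,k,R)$. Here $\sigma$ is a finite partial function from $\mathbb N^2$ to $\{0,1\}$, $k$ is a number, and $R\subseteq\mathbb N^2$ has columns of bounded size. No effectiveness is required of $R$.

For $S\subseteq\mathbb N^2$, call a finite $\tau\supseteq\sigma$ *$S$-admissible* if each new point $(m,n)$ has value $0$ when $m<k$, and has value $1$ when $m\ge k$ and $(m,n)\in S$.

Start with $\sigma=\emptyset$, $k=0$ and $R$ the graph of $c$. We only extend $\sigma$ $R$-admissibly, and we only enlarge $R$. Infinitely often we *close* column $k$. This means assigning $1$ to the unassigned points of $R$ in that column, assigning $1$ to a point $(k,\langle a(k),t\rangle)$ above all assigned points of the column, and increasing $k$ by one.

Let $A$ be the set of points ever assigned $1$. Its columns are as required. Moreover, for each condition used, every finite part of the characteristic function of $A$ that extends $\sigma$ is $R$-admissible.

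Between closings, we treat each functional $\Phi$ by a case distinction in the style of Liu [11]. Let $r$ bound the column sizes of $R$. For $b\in\{0,1\}$, let $Q(u,b)$ state that, for every $S$ with at most $r$ points in each column, some $S$-admissible $\tau$ satisfies $\Phi^\tau(u)=b$. These sets $S$ form an effectively closed subset of Cantor space, so $Q$ is r.e. by compactness.

*Case 1: For every $u$ there is a $b$ with $Q(u,b)$.* Choose a total recursive $d$ with $Q(u,d(u))$ for all $u$. Let $u$ be an index of $1-d$, so that $\psi(u)=1-d(u)$. Extend $\sigma$ by an $R$-admissible $\tau$ with $\Phi^\tau(u)=d(u)$.

*Case 2: For some $u$, both $Q(u,0)$ and $Q(u,1)$ fail.* Let $S_0$ and $S_1$ witness the failures, and replace $R$ by $R\cup S_0\cup S_1$. Then $\Phi^A(u)$ can be neither $0$ nor $1$.

In both cases, $\Phi^A$ is not a total $\{0,1\}$-valued extension of $\psi$. So $A$ does not have PA degree.

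(b) Take a 1-generic $A$ with $a\le_T A\oplus K$. The machine outputs $?$ while there are no data. While all data have the same value, it outputs an index for the corresponding constant function. Once both values have occurred, it fixes the first datum $m$ with value $0$ and the first datum $m'$ with value $1$.

It then runs through the guesses of Remark 3 for the value $(a(m),a(m'))$. For a guess with value $(i,i')$ and finite set $E$, it outputs a program that behaves like $\mathrm{sep}(i,i')$, except that it stops enumerating $W_i$ and $W_{i'}$ as soon as an element of $E$ enters $K$.

If the machine sees this happen, it knows the entire finite graph of its hypothesis. It moves to the next guess when, and only when, it has seen this and the data are not contained in that graph. So every abandoned hypothesis is inconsistent with the data, and the machine is conservative.

The machine never passes the first guess with $E\cap K=\emptyset$, so it is total and converges. Consider a pair of distinct members of $\mathcal C$. If the final guess has $E\cap K=\emptyset$, the hypothesis computes the same function as $\mathrm{sep}(a(m),a(m'))$. Otherwise the finite graph of the hypothesis contains all the data. In both cases the hypothesis is correct. ∎
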